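# No-Regret Logarithmic Pooling at Every Horizon: The Minimax Rate for Any Number of Experts and Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator repeatedly chooses weights for the logarithmic pool of $m$ calibrated forecasts over $n$ outcomes. After $T$ steps, its log loss is compared with that of the best fixed weights. Neyman and Roughgarden proved an expected regret bound of $O(m^{(3-\alpha)/2}n\sqrt T\log T)$, for any $\alpha\in(0,1/2)$ and $T\gg m,n$. We determine the minimax regret up to universal constants for every $m$, $n$ and $T$. When outcomes are numerous it is $\Theta(\sqrt{mT}\log n)$, an exponential improvement in $n$, and a nearly linear-time algorithm attains it. Around $T=mn^2$ the exponent of $T$ falls from $1/2$ to $1/3$. A factor $(\log\log(T/m))^{2/3}$ then appears, and it stops growing once $T$ is exponential in $m$. We also obtain the optimal rate for approximately calibrated experts.

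## 1 Introduction

### 1.1 Logarithmic pooling with weighted experts

Given forecasts $p^1,\dots,p^m\in\Delta^n$ and weights $w\in\Delta^m$, the *logarithmic pool* is the distribution
$$p^*_j(w)\propto\prod_{i=1}^m(p^i_j)^{w_i}.$$
Neyman and Roughgarden [2023] asked how to learn $w$ online under log loss, when the weights must be announced before the forecasts are seen. An unrestricted adversary can make one step arbitrarily costly, so they require each expert to be calibrated. The adversary still controls how the experts are correlated.

In this model they showed that online mirror descent has expected regret $O(m^{(3-\alpha)/2}n\sqrt T\log T)$ for $T\gg m,n$. They also gave an $\Omega(\sqrt T)$ lower bound, which applies only to mirror descent with a constant step size.

### 1.2 Choosing the right regime

Letting $T$ grow with $m$ and $n$ fixed leaves out cases of real interest. In an ensemble of language models, for example, $n$ is the size of the vocabulary, and the expression above exceeds $T$ until $T>m^{5/2}n^2$. The following informal example suggests that short and long horizons have different rates.

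**Example 1.1.** The loss $\ln(1+Ze^{-w_1})$ is within $O(1/Z)$ of a linear function of $w$. We will see that calibrated experts can produce it with probability about $\min(1,n/Z)$. Suppose that it and its mirror image $\ln(1+Ze^{-w_2})$ occur at random, $K$ times in all. The best weights in hindsight gain about $\sqrt K$ from fluctuations and lose about $K/Z$ to curvature, so the adversary wants $Z\approx\sqrt K$. If $T\le n^2$, it can take $K\approx T$. If $T\ge n^2$, it is limited to $K\approx(nT)^{2/3}$.

We therefore ask for the minimax regret as a function of all three parameters.

### 1.3 Our main result

Theorem 3.3 gives one formula for the minimax regret, tight up to universal constants for all $m,n\ge2$ and $T\ge1$. The table shows its main cases. Here $\delta>0$ is any fixed constant, and logarithms are read as at least $1$.

| Horizon | Order of the minimax regret |
|---|---|
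| $T\le m$ | $T\log n$ |
| $m\le T\le mn^{2-\delta}$ | $\sqrt{mT}\,\log n$ |
| $mn^{2+\delta}\le T\le me^m$ | $(m\log\log(T/m))^{2/3}(nT)^{1/3}$ |
| $T\ge\max(mn^{2+\delta},me^m)$ | $(m\log m)^{2/3}(nT)^{1/3}$ |

The formula also covers the transition around $T=mn^2$. One consequence is that $\Theta(m\log^2n)$ steps are necessary and sufficient to bring the average regret down to a small constant.

Two ideas drive the upper bound. The first is that the loss lacks curvature only when the pool gives the outcome a small probability, and calibration limits how often this happens. The second concerns tiny weights, which matter because an expert can all but rule out a wrong outcome. A tiny weight can be described either by its order of magnitude or by the approximate time at which it starts to matter. The shorter description determines the rate. The lower bound shows that an adversary can charge for every bit of it.

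The algorithm that is optimal in all regimes is a dynamic program, and it is not efficient. We give a second algorithm that takes $O(mn+m\log m)$ time per step (Theorem 3.4). It improves the earlier bound in each of $m$, $n$ and $T$, and it is optimal throughout the second row of the table.

## 2 Related work

### 2.1 Probabilistic opinion pooling

The model, the notion of approximate calibration, and the use of calibration to obtain exponential tail bounds are due to Neyman and Roughgarden [2023]. We know of no published improvement on their bound. In data compression, logarithmic pooling is called geometric mixing. Mattern [2013] and Veness et al. [2017] analyze it for forecasts bounded away from zero.

### 2.2 Online prediction with expert advice

Our losses are multiclass logistic losses with unbounded features. Hazan, Koren and Levy [2014] found rates $T^{1/3}$ and $T^{1/2}$ for logistic regression in one and in several dimensions, for horizons at most exponential in the diameter. Our lower bound borrows their device of two nearly linear losses held in balance by a third. The logarithmic regret of Foster et al. [2018] requires improper predictions, which our model forbids.

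Our upper bound uses minimax duality as in Abernethy et al. [2009], followed by chaining with a negative offset as in Rakhlin and Sridharan [2014]. The new ingredient is the cover in Lemma 4.4.

Our fast algorithm is a form of Prod [Cesa-Bianchi et al., 2007] with several learning rates per expert, as in iProd [Koolen and van Erven, 2015]. Its analysis adapts the treatment of unbounded gradients in Soft-Bayes [Orseau et al., 2017]. We match the learning rates to the sizes of the comparator's weights, which avoids a factor of $\sqrt{\log m}$.

## 3 Preliminaries

The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $x^\pm=\max(\pm x,0)$, and $[x]_B$ for $x$ clipped to $[-B,B]$. The vertices of $\Delta^m$ are $e_1,\dots,e_m$.

### 3.1 Calibration property

**Definition 3.1.** A joint distribution $\mathbb P$ of reports $p^1,\dots,p^m$ and an outcome $J\in[n]$ is *calibrated* if $\mathbb P[J=j\mid p^i]=p^i_j$ for all $i,j$. For $\tau\ge1$, it is *$\tau$-calibrated* if $\mathbb P[J=j\mid p^i]\le\tau p^i_j$ for all $i,j$.

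Both properties are preserved by mixtures. The loss of a weight vector is $L(w)=-\ln p^*_J(w)$.

We use the convention $0^0=0$, so the pool is supported on the outcomes that no expert rules out. These include $J$ almost surely. The convention $0^0=1$ gives the same minimax regret: it only raises losses on the boundary of $\Delta^m$, which both the learner and the benchmark can avoid at arbitrarily small cost.

**Lemma 3.2.** Let $\mathbb P$ be calibrated and let $w,u\in\Delta^m$. The function $L$ is nonnegative, smooth and convex, and the following hold.

(a) $\mathbb E e^{L(w)}\le n$. Hence $\mathbb EL(w)\le\ln n$, and both $\mathbb P[L(w)\ge x]$ and $\mathbb E(L(w)-x)^+$ are at most $ne^{-x}$.

(b) Define the *gain vector* at $w$ by $y_i=\nabla L(w)\cdot(w-e_i)$. Then $y\cdot w=0$ and $y_i\ge L(w)-L(e_i)$. Moreover,
$$L(w)-L(u)=y\cdot u-k,\qquad k:=\mathrm{KL}(p^*(w)\,\|\,p^*(u))\ge\left(e^{-L(w)/2}-e^{-L(u)/2}\right)^2.$$

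*Proof.* $L$ is a log-partition function minus a linear function. It is therefore smooth and convex, with Bregman divergence $k$. The KL divergence is at least $\sum_j\big(\sqrt{p^*_j(w)}-\sqrt{p^*_j(u)}\big)^2$, and we keep the term $j=J$. This gives (b).

For (a), convexity of $e^L$ gives $e^{L(w)}\le\sum_iw_i/p^i_J$. By calibration, $\mathbb E[1/p^i_J\mid p^i]$ is the size of the support of $p^i$. The remaining claims follow from Jensen's and Markov's inequalities. ∎

### 3.2 Our online learning setting

At each step $t\in[T]$:

1. The learner announces $w^t\in\Delta^m$.
2. The adversary, who sees $w^t$ and the history, chooses a calibrated distribution.
3. Reports and an outcome are drawn from it and revealed. They define $L^t$, and the learner pays $L^t(w^t)$.

The regret is $\sum_tL^t(w^t)-\min_{u\in\Delta^m}\sum_tL^t(u)$. Let $\mathrm{Reg}^*(m,n,T)$ be the infimum over learners of the worst-case expected regret.

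### 3.3 Our algorithms

Let $m_0=\min(m,T)$, and define
$$\ell(x)=\ln\Big(1+\big(xn^2/T\big)^{1/6}\Big),\qquad D=\ln\frac{\ell(T)}{\ell(m_0)},\qquad d=m_0\ln\big(e+\min(m,D)\big).$$
Informally, $D$ counts the orders of magnitude at which a weight can matter, and $d$ is an effective dimension. Let $\epsilon>0$ solve
$$\epsilon^2\min(1,\epsilon n)\,T=d.$$

**Algorithm 1 (optimal in every regime).** Let $N_0=\lceil\epsilon^{-3}\rceil$. Let $U\subset\Delta^m$ consist of the normalizations of the nonzero vectors in $\mathbb Z_{\ge0}^m$ with sum at most $(N_0+1)m$. For $s\in\mathbb R^U$, define
$$V_T(s)=-\min_{u\in U}s_u,\qquad V_{t-1}(s)=\min_{w\in\Delta^m}\ \sup_{\mathbb P\text{ calibrated}}\mathbb E\big[L(w)+V_t\big(s+(L(u))_{u\in U}\big)\big].\tag{1}$$
At step $t$, round the cumulative losses of the points of $U$ down to multiples of $1/T$. Play a minimizer in (1) for the resulting vector $s$.

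**Theorem 3.3.** For all $m,n\ge2$ and $T\ge1$,
$$\mathrm{Reg}^*(m,n,T)\asymp\sqrt{dT}\,\ln\Big(1+\big(dn^2/T\big)^{1/6}\Big).$$
Algorithm 1 attains the upper bound. The lower bound holds for all learners, including randomized ones.

**Algorithm 2 (fast).** Let $B=\ln(nT/m)$ and $\eta=1/(9\sqrt{mTB\ln n})$. Set $W_{i,s}=1$ for each expert $i$ and each $s\in\{1,2,4,\dots\}$ with $s<2m$. At step $t$:

1. Play $w^t_i\propto\sum_sW_{i,s}/\sqrt s$.
2. Compute the gain vector $y^t$ at $w^t$, and set $g^t_i=\max(y^t_i,-B)-m/T$.
3. Multiply each $W_{i,s}$ by $1+\eta\sqrt s\,g^t_i$.

**Theorem 3.4.** For $T\ge m$, Algorithm 2 takes $O(mn+m\log m)$ time per step and has expected regret at most $C\sqrt{mT\ln n\,\ln(nT/m)}$.

Section 4 proves the upper bound of Theorem 3.3. Appendix A proves Theorem 3.4. Appendix B proves the lower bound and treats approximate calibration.

## 4 Proof of no-regret guarantee

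### 4.1 Outline of proof

Set
$$q=\min(1,\epsilon n),\qquad\Lambda=\ln(e+\epsilon n),\qquad K=qT=d/\epsilon^2,\qquad R=\epsilon K\Lambda=d\Lambda/\epsilon.$$
One should think of $K$ as the number of steps with little curvature, and of $\Lambda$ as the stakes at such a step. The following estimates are proved in Appendix A.

**Lemma 4.1.** For all $m,n\ge2$ and $T\ge1$:

(i) $0\le D\le\frac16\ln(T/m_0)$ and $\epsilon\le1$.

(ii) $R\asymp\sqrt{dT}\,\ell(d)$.

(iii) $\ln n\le\Lambda\ln(e/\epsilon)$, $\ \epsilon^2T\le R$, and $\epsilon^3T\ln n\le R$.

(iv) $c\,e^{-2D}\ln n\le q\Lambda\le Ce^{-D/2}\ln n$.

By (ii), our goal is a bound of $CR$. If $T<m$, then $R\asymp T\ln n$, and Lemma 3.2(a) gives the bound for every learner. For the rest of this section we assume $T\ge m$, so that $d\ge m$.

We first exchange the order of play. The regret against each comparator is then at most a martingale minus a curvature term. Next we cover the comparators whose curvature term is small. Finally we chain over these covers.

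### 4.2 Exchanging the order of play

**Lemma 4.2.** There is a process in which a calibrated $\mathbb P^t$ and a minimizer $w^t$ of $w\mapsto\mathbb E_{\mathbb P^t}L(w)$ are determined by the earlier samples, such that the expected regret of Algorithm 1 against any adversary is at most
$$6R+\mathbb E\max_{u\in U}\sum_t\big(L^t(w^t)-L^t(u)\big).$$
Moreover, $\ln|U|\le Cm\ln(2/\epsilon)$.

The proof is in Appendix A. From now on we work with this process. Let $\mathbb E_t$ denote expectation over the $t$-th sample given the earlier ones. Following Lemma 3.2(b), write
$$r_t(u):=L^t(w^t)-L^t(u)=y^t\cdot u-k_t(u),\qquad H(u):=\sum_t\mathbb E_tk_t(u).$$

The quotients $\big(L^t(w^t)-L^t(w^t+x(e_i-w^t))\big)/x$ are integrable and have nonpositive conditional mean, because $w^t$ is a minimizer. They increase to $y^t_i$ as $x\downarrow0$, so $\mathbb E_ty^t_i\le0$. Since $(y^t_i)^-\le L^t(e_i)$, we obtain
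$$\sum_t\mathbb E_tr_t(u)\le-H(u),\qquad\mathbb E_t|y^t_i|\le2\ln n.\tag{2}$$

For an adapted sequence $X=(X_t)$, define the random seminorm $\|X\|_p=(\sum_t\mathbb E_t|X_t|^p)^{1/p}$.

**Lemma 4.3.** For $p\in\{2,3\}$, we have $\|r(u)\|_p^p\le C(K\Lambda^p+H(u)/\epsilon)$.

*Proof.* Let $a=e^{-L^t(w^t)}$ and $b=e^{-L^t(u)}$. Put $a'=\max(a,\epsilon)$, $b'=\max(b,\epsilon)$ and $x=|\ln(a'/b')|$. Then
$$|r_t(u)|\le\ln^+(\epsilon/a)+\ln^+(\epsilon/b)+x.$$
By Lemma 3.2(a), each of the first two terms exceeds $s>0$ with conditional probability at most $\min(1,\epsilon ne^{-s})$. Its $p$-th moment is therefore at most $Cq\Lambda^p$. For the third term,
$$k_t(u)\ge(\sqrt{a'}-\sqrt{b'})^2\ge\epsilon(e^{x/2}-1)^2\ge\epsilon x^p/8.$$
Summing over $t$ proves the claim. ∎

### 4.3 Covering the comparators

**Lemma 4.4.** For every $z\ge2$ there is a fixed family $\mathcal X_z$ of adapted sequences, with $\ln|\mathcal X_z|\le Cd\ln z$, for which the following holds almost surely. For each $u\in U$ with $H(u)\le zR$, some $X\in\mathcal X_z$ satisfies
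$$\|r(u)-X\|_2^2\le CK\Lambda^2/z.$$
If $z^4>1/\epsilon$, we may take $\mathcal X_z=\{r(u):u\in U\}$.

The choice of $X$ may depend on the whole sample path. Only the family is fixed in advance.

*Proof.* The last claim follows from the bound on $|U|$, so assume $\epsilon\le z^{-4}$. Set
$$B=z^2\Lambda,\qquad\theta=z^6\epsilon\Lambda,\qquad\gamma=z^{-9},\qquad A_t=\{e^{-L^t(w^t)}\le\theta\}.$$
Using Lemma 3.2(a), and considering $\epsilon n\le1$ and $\epsilon n>1$ separately, we have
$$\mathbb E_t1_{A_t}\le\min(1,\theta n)\le2z^6q,\qquad\ln(1+\theta n)\le2z^6q\Lambda.\tag{3}$$
Fix $u$ and work on the event $H(u)\le zR$. We drop $u$ from $r$, $k$ and $H$. Lemma 4.3 gives $\|r\|_p^p\le CzK\Lambda^p$ for $p=2,3$.

*Step 1: discarding large values and curved steps.* First,
$$\|r-[r]_B\|_2^2\le\|r\|_3^3/B\le CK\Lambda^2/z.$$
Outside $A_t$ we have $k_t\ge\theta(e^{r_t/2}-1)^2\ge c\,\theta\min(r_t^2,1)$. Hence
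$$\|1_{A^c}[r]_B\|_2^2\le CB^2H/\theta\le CK\Lambda^2/z.$$
It remains to approximate $1_A[r]_B$.

*Step 2: linearizing.* Let $\xi_{t,i}=\mathbb E_t[1_{A_t}|y^t_i|]$ and $Q_{t,i}=\sum_{s\le t}\xi_{s,i}$. Both are known before the $t$-th sample. We claim that, for a universal constant $C_1$,
$$\sum_iu_iQ_{T,i}\le C_1z^6K\Lambda.\tag{4}$$
To see this, write
$$\sum_iu_i|y^t_i|=r_t+k_t+2\sum_iu_i(y^t_i)^-,$$
multiply by $1_{A_t}$, and apply $\sum_t\mathbb E_t$. The first term contributes at most $\|1_A\|_2\|r\|_2\le Cz^{7/2}K\Lambda$. The second contributes at most $H\le zK\Lambda$. On $A_t$, Lemma 3.2(b) gives $(y^t_i)^-\le\ln(1+\theta e^{L^t(e_i)})$. By Jensen's inequality and (3), the third term contributes at most $4z^6K\Lambda$. This proves (4).

Our approximants have the form $X_t=1_{A_t}[y^t\cdot v^t]_B$, where $v^t\in\mathbb R^m$ is known before the $t$-th sample. For any set $I\subseteq[T]$,
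$$\|1_A[r]_B-X\|_2^2\le8B^2z^6q|I|+2BH+2B\sum_{t\notin I}\sum_i|u_i-v^t_i|\,\xi_{t,i}.$$
Here $BH\le z^3\epsilon K\Lambda^2\le K\Lambda^2/z$. It therefore suffices to find $v$, from a fixed family of the required size, and a set $I$ such that
$$|I|\le T/z^{11},\qquad\sum_{t\notin I}\sum_i|u_i-v^t_i|\,\xi_{t,i}\le CK\Lambda/z^3.\tag{5}$$

*Step 3: the case $D\le m$.* We describe each weight by its magnitude. Let
$$\Gamma=\{0\}\cup\{(1+\gamma)^j/m:\ j\in\mathbb Z,\ (1+\gamma)^j\ge\gamma e^{-2D}\}.$$
Use the constant sequences $v\in\Gamma^m$ with $\sum_iv_i\le1$. Their number is at most
$$\sum_{v\in\Gamma^m}e^{m(1-\sum_iv_i)}=\Big(e\sum_{x\in\Gamma}e^{-mx}\Big)^m\le\big(C(1+D)/\gamma^2\big)^m\le e^{Cd\ln z}.$$

Rounding $u$ down to $\Gamma^m$ gives $|u_i-v_i|\le\gamma u_i+2\gamma e^{-2D}/m$. Take $I=\emptyset$. By (2) and (4), the sum in (5) is at most
$$C_1\gamma z^6K\Lambda+4\gamma e^{-2D}T\ln n.$$
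This is at most $CK\Lambda/z^3$ by Lemma 4.1(iv).

*Step 4: the case $D>m$.* We describe each weight by the time at which it starts to matter. Let $N=\lceil mz^{11}\rceil$ and $\zeta=K\Lambda/(mz^3)$. Call the positive numbers $\lfloor jT/N\rfloor$, $j\in[N]$, *checkpoints*.

A member of the family is specified by a checkpoint $t_i'$ and an integer $0\le j_i\le C_1mz^{18}$ for each $i$. It is
$$v^t_i=1\{t\ge t_i'\}\;\frac{j_i\gamma\zeta}{Q_{t_i',i}},$$
read as $0$ if the denominator vanishes. This is known before the $t$-th sample. The logarithm of the number of members is at most $Cm\ln(mz)\le Cd\ln z$.

If $u_iQ_{T,i}\le\zeta$, take $j_i=0$. Expert $i$ then contributes at most $\zeta$ to the sum in (5).

Otherwise, let $t_i$ be the first step with $u_iQ_{t_i,i}>\zeta$, and let $t'_i$ be the first checkpoint at or after $t_i$. Take $j_i=\lfloor u_iQ_{t_i',i}/(\gamma\zeta)\rfloor$, which is in the allowed range by (4). Put the steps of $[t_i,t'_i)$ in $I$; there are at most $T/N$ of them. The steps before $t_i$ contribute at most $\zeta$ for expert $i$. From $t'_i$ onward,
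$$|u_i-v^t_i|\le\gamma\zeta/Q_{t'_i,i}\le\gamma u_i.$$

Thus $|I|\le mT/N$, and the sum in (5) is at most $m\zeta+C_1\gamma z^6K\Lambda$. Both parts of (5) follow. ∎

### 4.4 Bounding regret by chaining

Let $B_0=\ln(n/\epsilon^2)$, which is at most $3\Lambda\ln(e/\epsilon)$ by Lemma 4.1(iii). Write $\bar X=[X]_{B_0}$ and $M(Y)=\sum_t(Y_t-\mathbb E_tY_t)$. Since losses are nonnegative,
$$r_t(u)\le\bar r_t(u)+(L^t(w^t)-B_0)^+,\qquad\bar r_t(u)\le r_t(u)+(L^t(u)-B_0)^+.$$
Each correction has conditional mean at most $\epsilon^2\le R/T$. By (2),
$$\mathbb E\max_{u\in U}\sum_tr_t(u)\le2R+\mathbb E\max_{u\in U}\big[M(\bar r(u))-H(u)\big].\tag{6}$$

Suppose that $Y$ is adapted, $|Y_t|\le2B_0$, and $0<\eta\le1/(2B_0)$. The inequality $e^x\le1+x+x^2$, valid for $x\le1$, gives $\mathbb E\exp(\eta M(Y)-\eta^2\|Y\|_2^2)\le1$. Since $x^+\le e^{\eta x}/\eta$, for every real $h$ we have
$$\mathbb E\big(M(Y)-\eta\|Y\|_2^2-h/\eta\big)^+\le e^{-h}/\eta.\tag{7}$$

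Let $j^*$ be the least $j\ge1$ with $16^j>1/\epsilon$. For $0\le j\le j^*$, set $\eta_j=c_02^{j/2}\epsilon/\Lambda$ and $h_j=C_2dj$. Since $2^{j^*/2}\le\sqrt2\,\epsilon^{-1/8}$, a small universal $c_0$ ensures that $\eta_j\le1/(2B_0)$.

Let $\Xi$ be the sum of the positive parts in (7) over the following choices:

- $Y=\bar X$ with $X\in\mathcal X_{2^j}$ and $(\eta,h)=(\eta_0,h_j)$, for $1\le j\le j^*$;
- $Y=\bar X-\bar X'$ with $X\in\mathcal X_{2^j}$, $X'\in\mathcal X_{2^{j-1}}$ and $(\eta,h)=(\eta_j,h_j)$, for $2\le j\le j^*$.

For a large universal $C_2$, (7) and the size bound in Lemma 4.4 give $\mathbb E\Xi\le2/\eta_0\le CR$.

Now fix a sample path and $u\in U$. Let $j_0$ be the smaller of $j^*$ and the least $j\ge1$ with $H(u)\le2^jR$. Then $j_0\le1+\log_2^+(H(u)/R)$. For $j_0\le j<j^*$, choose $X^j\in\mathcal X_{2^j}$ by Lemma 4.4, and let $X^{j^*}=r(u)$. Clipping is a contraction, so Lemmas 4.3 and 4.4 give
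$$\|\bar X^{j_0}\|_2^2\le C\big(K\Lambda^2+H(u)/\epsilon\big),\qquad\|\bar X^j-\bar X^{j-1}\|_2^2\le C2^{-j}K\Lambda^2\quad(j>j_0).$$
Telescoping, we get
$$M(\bar r(u))\le\Xi+C\eta_0\Big(K\Lambda^2+\frac{H(u)}\epsilon\Big)+\frac{h_{j_0}}{\eta_0}+\sum_{j=j_0+1}^{j^*}\Big(C\eta_j2^{-j}K\Lambda^2+\frac{h_j}{\eta_j}\Big).$$

The constant $C$ in this display does not depend on $c_0$. We may therefore take $c_0$ small enough that $C\eta_0/\epsilon\le1/2$. Since $\eta_0K\Lambda^2=c_0R$ and $d/\eta_0=R/c_0$,
$$M(\bar r(u))-H(u)\le\Xi+CR\Big(j_0+\sum_{j\ge1}j2^{-j/2}\Big)-\frac{H(u)}2\le\Xi+CR.$$
The last step uses the logarithmic bound on $j_0$. Together with (6) and Lemma 4.2, this proves the upper bound of Theorem 3.3. ∎

## 5 Conclusion

We have determined, up to universal constants, the minimax regret of learning a logarithmic pool of calibrated experts. The regret depends logarithmically on the number of outcomes for horizons well below $mn^2$, and polynomially for horizons well above it. Algorithm 2 is both fast and optimal in the former range. Whether a polynomial-time algorithm attains the rate of Theorem 3.3 at every horizon is left open.

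## References

- J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT 2009.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- D. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan. Logistic regression: the importance of being improper. COLT 2018.
- E. Hazan, T. Koren, K. Levy. Logistic regression: tight bounds for stochastic and online optimization. COLT 2014.
- W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT 2015.
- C. Mattern. Linear and geometric mixtures – analysis. arXiv:1302.2820, 2013.
- E. Neyman, T. Roughgarden. No-regret learning with unbounded losses: the case of logarithmic pooling. NeurIPS 2023; arXiv:2202.11219.
- L. Orseau, T. Lattimore, S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. ALT 2017.
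- A. Rakhlin, K. Sridharan. Online nonparametric regression. COLT 2014.
- J. Veness et al. Online learning with gated linear networks. arXiv:1712.01897, 2017.

## A Omitted proofs

**Proof of Lemma 4.1.** The function $\ell$ is increasing, and $\ell(ax)\le a^{1/6}\ell(x)$ for $a\ge1$. Also, $\ell(T)\asymp\ln n$ and $1\le\Lambda\le C\ln n$.

(i) The bounds on $D$ follow from the first two properties. They give $d\le m_0(1+D/e)\le T$, so $\epsilon\le1$.

(ii) We have $dn^2/T=(\epsilon n)^2q$. If $\epsilon n\le1$, then $\ell(d)=\ln(1+\sqrt q)$. Otherwise, $\ell(d)=\ln(1+(\epsilon n)^{1/3})$. In both cases $\ell(d)\asymp\sqrt q\,\Lambda$. Finally, $R=\sqrt{dT}\sqrt q\,\Lambda$.

(iii) We have $\ln n\le\Lambda+\ln(1/\epsilon)\le\Lambda\ln(e/\epsilon)\le\Lambda/\epsilon$. Since $q\ge\epsilon$, we also have $R\ge\epsilon^2\Lambda T$. The claims follow.

(iv) For the lower bound,
$$q\Lambda\ge c\,q\Lambda^2/\ln n\ge c\,\ell(m_0)^2/\ln n\ge c\,e^{-2D}\ln n.$$
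For the upper bound, $q\Lambda\le C\ell(d)\le C(d/m_0)^{1/6}e^{-D}\ell(T)$, and $d/m_0\le e^D$. ∎

**Proof of Lemma 4.2.** We have $|U|\le\binom{(N_0+2)m}{m}\le(e(N_0+2))^m$, which gives the size bound.

Given $u\in\Delta^m$, let $u'\in U$ be the normalization of $(\lceil N_0mu_i\rceil)_i$. It is a convex combination of $u$ and the vertices, with coefficient at most $1/(N_0m)$ on each vertex. Hence
$$L^t(u')\le L^t(u)+\frac1{N_0m}\sum_iL^t(e_i).$$
Restricting the benchmark to $U$ thus changes the expected regret by at most $T\ln n/N_0\le R$.

By induction and Lemma 3.2(a), each $V_t$ is finite and $1$-Lipschitz in the maximum norm. The expectation in (1) is affine in $\mathbb P$. It is convex in $w$, and continuous in $w$ by dominated convergence. In particular, the minimum in (1) is attained. Rounding the state costs at most $2/T$ per step, so Algorithm 1 has expected regret at most $V_0(0)+2$ against $U$.

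We use the following case of Fan's [1953] theorem. Let $\mathcal W\subset\mathbb R^m$ be compact and convex, and let $\mathcal P$ be convex. If $f:\mathcal W\times\mathcal P\to\mathbb R$ is convex and continuous in its first argument and concave in its second, then $\min_{\mathcal W}\sup_{\mathcal P}f=\sup_{\mathcal P}\min_{\mathcal W}f$. This gives
$$V_{t-1}(s)=\sup_{\mathbb P}\Big\{\min_w\mathbb E_{\mathbb P}L(w)+\mathbb E_{\mathbb P}V_t\big(s+(L(u))_{u\in U}\big)\Big\}.$$
For each $t$ and each of the countably many rounded states, fix a $\mathbb P$ within $1/T$ of this supremum, together with a minimizer $w$. Using these choices at every step defines the process. It loses at most $3/T$ per step, so
$$\mathbb E\max_{u\in U}\sum_t\big(L^t(w^t)-L^t(u)\big)\ge V_0(0)-3.$$
Since $R\ge1$, the lemma follows. ∎

**Proof of Theorem 3.4.** The gradient takes $O(mn)$ time, and there are $O(m\log m)$ numbers to update.

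We have $\ln2\le B\le2(T/m)\ln n$. It follows that $g^t_i\ge-3B$ and $\eta\sqrt s\,g^t_i\ge-1/2$, so each $W_{i,s}$ stays positive.

Consider the potential $\Phi=\sum_{i,s}W_{i,s}/s$, which starts below $2m$. Its increment is $w^t\cdot g^t$ times a positive number known before the sample. Now $g^t_i\le y^t_i+(L^t(e_i)-B)^+-m/T$, so Lemma 3.2 shows that $w^t\cdot g^t$ has nonpositive conditional mean. Hence the final potential satisfies $\mathbb E\Phi\le2m$.

For any $u\in\Delta^m$,
$$L^t(w^t)-L^t(u)\le\min\big(y^t\cdot u,\,L^t(w^t)\big)\le\min(g^t\cdot u,B)+\frac mT+(L^t(w^t)-B)^+.$$
The last two terms do not depend on $u$, and they total at most $2m$ in expectation. Furthermore,
$$\min(g^t\cdot u,B)\le\sum_i\min(u_ig^t_i,4B),$$
because if any summand is truncated, the sum is at least $4B-3B$.

Let $s_i$ be the least element of $\{1,2,4,\dots\}$ that is at least $mu_i$. Then $s_i<2m$ and $\sum_is_i\le3m$. Put $\eta_i=\eta\sqrt{s_i}$ and $x=\eta_ig^t_i$. We claim that
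$$\min(u_ig^t_i,4B)\le(u_i/\eta_i+4B)\ln(1+x)+11Bx^-.\tag{8}$$
If $x\ge0$, write the left side as $(u_i/\eta_i)\bar x$ with $0\le\bar x\le x$, and use $\bar x\le(1+\bar x)\ln(1+\bar x)$. If $x<0$, use $\ln(1+x)\ge x-x^2\ge2x$ and $(u_i/\eta_i)|x|\le3B$.

We now sum (8) over $t$ and $i$. Note that $u_i/\eta_i\le\sqrt{s_i}/(m\eta)$, and that
$$\sqrt s\,\ln^+W\le\sqrt s\,\big(\tfrac32\ln s+W/s^{3/2}\big)\le3s+W/s.$$
Let $Y_i=\sum_t(L^t(e_i)+1)$, which is at least $\sum_t(g^t_i)^-$. By Cauchy–Schwarz, the total is at most
$$\Big(\frac1{m\eta}+4B\Big)(9m+\Phi)+11B\eta\Big(3m\sum_iY_i^2\Big)^{1/2}.$$
This bound does not depend on $u$. Lemma 3.2(a) gives $\mathbb EY_i^2\le CT^2\ln^2n$. The expected regret is therefore at most
$$C(1/\eta+mB+\eta BmT\ln n)\le C\sqrt{mTB\ln n}.\qquad∎$$

## B Matching lower bound

Write $w(S)=\sum_{i\in S}w_i$. Call an expert an *oracle* at a step if it reports the point mass on $J$. When there is an oracle, $L\equiv0$. We first show that calibrated experts can produce nearly linear losses.

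**Lemma B.1.** Let $S\subseteq[m]$, $\lambda>0$ and $Z\ge2n$. There is a calibrated distribution under which, with probability $n/(10Z)$, all reports have full support and
$$L(w)=\ln\big(1+Ze^{-\lambda w(S)}\big).$$
With the remaining probability, some expert is an oracle.

*Proof.* Let $k=\lfloor(n-1)/(e^\lambda+1)\rfloor\le n-2$. Label the outcomes uniformly at random, so that one is $J$, one is a *decoy*, $k$ are *heavy*, and the rest are *light*.

Heavy outcomes have score $e^\lambda$ and light outcomes have score $1$. The decoy's score is chosen so that the outcomes other than $J$ have total score $Z$. It is positive because $ke^\lambda\le n-1$. Experts in $S$ give $J$ the score $e^\lambda$, and the others give it the score $1$. Each expert reports its normalized scores. Call this distribution $\mu$. Its loss is the one displayed.

An expert's report is a function of its *view*: the labeling in which $J$ is marked heavy (for $i\in S$) or light (for $i\notin S$). Given the view, $J$ is uniform on its class. That class has total score $(k+1)e^\lambda$ or $n-1-k$, and both are at least $(n-1)/2\ge n/4$. The other outcomes have total score at most $Z$. The report thus gives the class probability at least $1/\rho$, where $\rho=5Z/n$.

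Let $\mu_i$ be the law of $(p^i,J)$ under $\mu$, and let $\hat\mu_i(p,j)=\mu(p^i=p)\,p_j$ be its calibrated counterpart. We have shown that $\mu_i\le\rho\hat\mu_i$. Hence
$$\mu_i'=\frac{\rho\hat\mu_i-\mu_i}{\rho-1}$$
is a probability distribution. By symmetry, $J$ is uniform under it.

Now mix the following three distributions in the ratio $1:(\rho-1):(\rho-1)$.

1. The distribution $\mu$.
2. $J$ is uniform, Expert 1 is an oracle, and every other expert $i$ draws its report from $\mu'_i(\cdot\mid J)$.
3. $J$ is uniform, Expert 1 draws its report from $\mu'_1(\cdot\mid J)$, and all others are oracles.

The law of each $(p^i,J)$ is then a mixture of $\hat\mu_i$ and the law of an oracle, so the result is calibrated. The weight of $\mu$ exceeds $1/(2\rho)=n/(10Z)$. Mixing in steps at which everyone is an oracle makes it exactly this value. ∎

**Theorem B.2.** For all $m,n\ge2$ and $T\ge1$, some adversary forces expected regret at least $cR$ on every learner.

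By Lemma 4.1(ii), this is the lower bound of Theorem 3.3. The adversary runs a sequence of binary searches whose answers are decided by sampling noise. The comparator gives geometrically decreasing weights to the experts that the searches find.

*Proof.* **Parameters.** Let $b\ge1$ be the largest integer such that $h=2^{b-1}$ satisfies
$$3h-1\le m\qquad\text{and}\qquad4^{h-1}\le e^{D/2}.$$
Partition the experts into $G=\lfloor m/(3h-1)\rfloor\ge m/(6h)$ groups, each of size at least $3h-1$. By maximality, $\min(m,D)\le6h$, and so
$$d\le m\ln(9h)\le3mb\le18Ghb.\tag{9}$$

There are $h$ *stages*, each consisting of $b$ *phases*. Each phase has $T_0=\lfloor T/(hb)\rfloor$ steps. Since $hb\le h^2\le4^{h-1}\le T$ by Lemma 4.1(i), we have $hbT_0\ge T/2$. At any leftover steps, everyone is an oracle.

For a large universal constant $C_0\ge32$, set
$$Z=2C_0n/q,\qquad\pi=\frac n{20Z}=\frac q{40C_0}.$$
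Since $(e+\epsilon n)q\le4\epsilon n$, we have $e^\Lambda/Z\le\epsilon/16$.

**The adversary.** All experts start out *active*, and one expert per group retires after each stage. At the start of stage $j\in\{0,\dots,h-1\}$, each group therefore has at least $2h=2^b$ active experts. Designate $2^b$ of them as *candidates*, and put $\sigma=4^{-j}/G$.

At the start of a phase, split each group's active experts into two *sides*, each containing half of its remaining candidates. Define the convex functions
$$F(x)=\ln(1+Ze^{-\Lambda x/\sigma}),\qquad F_0(x)=\ln(1+(2n)^x).$$
The steps of the phase are drawn independently, as follows.

- For each of the $2G$ sides $S$, with probability $\pi/(2G)$ the loss is $F(w(S))$. We call this a *hit* for $S$.
- With probability $\beta$, the loss is $F_0(w(\mathcal A))$, where $\mathcal A$ is the set of active experts. We call this a *balancing step*.
- Otherwise, some expert is an oracle.

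The number $\beta>0$ is defined by
$$\frac\pi{2G}F'(\sigma/2)+\beta F_0'(G\sigma)=0.\tag{10}$$

We check that this can be done with calibrated experts. We have $|F'|\le\Lambda/\sigma$ and $F_0'(G\sigma)\ge\frac12\ln(2n)$. By Lemma 4.1(iv) and $4^j\le e^{D/2}$, a large enough $C_0$ gives
$$\beta\le\frac{q\Lambda4^j}{40C_0\ln(2n)}\le\frac1{40}.$$
Put weight $1/(4G)$ on the distribution of Lemma B.1 for each side, with $\lambda=\Lambda/\sigma$. Put weight $20\beta\le1/2$ on the distribution of Lemma B.1 for the set of retired experts, with parameters $\ln(2n)$ and $2n$. Put the remaining weight on oracles. This mixture is calibrated and has the required losses.

Hits can be read off from the samples. A step is a hit for $S$ exactly when no expert is an oracle and $S$ is the set of experts giving $J$ the highest probability.

After the phase, each group keeps the candidates on its side with more hits, breaking ties arbitrarily. After $b$ phases, one candidate remains in each group, and that expert retires.

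**The learner's loss.** Define a *reference loss*, equal to $F(\sigma/2)$ at a hit, $F_0(G\sigma)$ at a balancing step, and $0$ otherwise. The sides partition $\mathcal A$. Bounding $F$ and $F_0$ below by their tangent lines and using (10), we get, for every $w$,
$$\frac\pi{2G}\sum_SF(w(S))+\beta F_0(w(\mathcal A))\ge\pi F(\sigma/2)+\beta F_0(G\sigma).$$
So every learner's expected total loss is at least the expected total reference loss.

**The comparator's loss.** Let $u$ give weight $\frac34\cdot4^{-j}/G$ to each expert that retires after stage $j$. In each group, the experts that never retire share the remaining weight $4^{-h}/G$ equally.

During stage $j$, each group's active experts have total $u$-weight $\sigma$. The loss of $u$ therefore equals the reference loss except at hits. Since $F(x)=\ln Z-\Lambda x/\sigma+\ln(1+e^{\Lambda x/\sigma}/Z)$, at a hit for $S$ we have
$$F(\sigma/2)-F(u(S))\ge\Lambda\Big(\frac{u(S)}\sigma-\frac12\Big)-\frac\epsilon{16}.$$

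Fix a group and a phase, and let $N_1,N_2$ count the hits for its two sides. The winning side contains the expert that retires after this stage, so its $u$-weight is at least $3\sigma/4$. Over these hits, $u$ thus beats the reference loss by at least
$$\frac\Lambda4|N_1-N_2|-\frac\epsilon{16}(N_1+N_2).\tag{11}$$

Let $\kappa=\mathbb E(N_1+N_2)=\pi T_0/G$. By (9), $\kappa\le18\pi T/d\le\epsilon^{-2}$. Given the earlier phases, $N_1-N_2$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Its second moment is $\kappa$, and its fourth moment is at most $\kappa+3\kappa^2$. Hölder's inequality gives
$$\mathbb E|N_1-N_2|\ge\frac\kappa{\sqrt{1+3\kappa}}\ge\frac{\kappa\epsilon}2.$$
Since $\Lambda\ge1$, the expectation of (11) is at least $\kappa\epsilon\Lambda/16$. Summing over groups and phases, the expected regret is at least
$$Ghb\cdot\frac{\kappa\epsilon\Lambda}{16}\ge\frac{\pi T\epsilon\Lambda}{32}=\frac R{1280\,C_0}.\qquad∎$$

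The same proofs determine the cost of miscalibration.

**Corollary B.3.** For any $\tau\ge1$, the minimax regret against $\tau$-calibrated experts is given by Theorem 3.3 with $n$ replaced by $\tau n$ throughout. The constants do not depend on $\tau$.

*Proof.* The upper bound uses only that the adversary's set of distributions is convex and that $\mathbb Ee^{L(w)}\le n$. Under $\tau$-calibration, the first property still holds, and the second holds with $\tau n$.

For the lower bound, take $Z\ge2\tau n$ in Lemma B.1, and mix the same three distributions in the ratio $1:(\rho/\tau-1):(\rho/\tau-1)$. The measure $\mu_i+(\rho/\tau-1)\mu'_i$ is at most $\rho\hat\mu_i$, and it gives each report $p$ total mass $(\rho/\tau)\mu(p^i=p)$. The mixture is therefore $\tau$-calibrated, and the lemma holds with probability $\tau n/(10Z)$. The proofs of Lemma 4.1 and Theorem B.2 otherwise use $n$ only as a real number that is at least $2$. ∎
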